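# Three Words Suffice: Random Subsampling Is a Rate-Optimal Backdoor Defense for Gaussian Federated Updates over Large Vocabularies

Claude

*Autonomous unpublished manuscript*

## Abstract

Federated backdoor defenses inspect client updates in order to find the malicious ones. We determine how much inspection can achieve in a one-round model. There are $n$ clients, of which a fraction $\varepsilon\le1/8$ is malicious. Honest updates are IID Gaussian with unknown mean and covariance, and texts are scored linearly in their counts of $d$ words. A backdoor succeeds if the score of its trigger is off by more than $\Gamma$ honest standard deviations. We consider all aggregation rules whose clean error per word is at most that of an average of $k$ clients.

For $\Gamma\ge n$, $k\le n/8$ and large $d$, the best worst-case success probability is exponentially small for one-word triggers, $\Theta(\min\{1,\varepsilon\sqrt k\})$ for two-word triggers, and $\Theta(\min\{1,\varepsilon k\})$ for three or more words. The last rate is attained by averaging a random subset of clients chosen without looking at their updates. For long enough triggers, the trade-off of this rule is optimal up to factors arbitrarily close to one. For large $n$ and trigger length $3\le L\le n$, inspection stops helping at $L\log d\asymp n\log\Gamma$. The main proof hides a linearity test in the vocabulary, which forces a secure rule to behave like a weighted average of few clients.

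## 1 Introduction

A malicious client in federated learning can plant a backdoor, which makes the shared model misbehave on a chosen trigger. The standard response is robust aggregation: the server discards suspicious clients [2, 4] or suspicious coordinate values [3]. Language models are hard to protect because a trigger may involve very few parameters. Zhang et al. [1] therefore proposed Fed-FA, which ranks clients by an estimate of their data divergence, computed from the updates and a diagonal Hessian. It outperforms earlier rules in their experiments, although sentence triggers remain its hardest case.

Their work leaves a basic question open. How much protection can *any* rule extract from the updates, and how does the answer depend on the trigger? The natural baseline inspects nothing. It averages $k$ random clients and is exposed whenever one of them is malicious.

**Present work.** We answer the question for IID Gaussian updates, the model that [1] uses to estimate Hessians from updates. We allow different words to be correlated. Table 1 gives the answer for large vocabularies.

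Table 1: Optimal attack success rate among rules as accurate as an average of $k$ clients, for $\varepsilon\le1/8$, $\Gamma\ge n$, $1\le k\le n/8$ and $\log d\ge Cn\log\Gamma$.

| Trigger length | Optimal success rate | Attained by |
|---|---|---|
| One word | at most $e^{-n\Gamma^2/32}$ | trimmed mean |
| Two words | $\Theta(\min\{1,\varepsilon\sqrt k\})$ | anchored rounding (Algorithm 1) |
| Three or more words | $\Theta(\min\{1,\varepsilon k\})$ | random subsampling |

The main result is the last row (Theorem 1). It covers all randomized rules, with no limit on computation, and it holds even if the server knows the variance of every word. For longer triggers the constant becomes sharp and the required vocabulary shrinks. When $L=n$, a vocabulary polynomial in $n$ and $\Gamma$ suffices.

Theorem 2 shows that three words are needed. Theorem 3 shows that, for large $n$, $\Gamma\ge n$ and $3\le L\le n$, the vocabulary condition is tight up to a constant in the exponent.

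## 2 Background and related work

We first discuss known limits of robust aggregation, and then the sources of our techniques.

### 2.1 Robust federated aggregation

**Backdoor defense.** Discarding rules such as Krum [2] and Fed-FA [1] average selected clients. Non-discarding rules include the median and trimmed mean [3]. The resilience theorem of [1] bounds the Euclidean error of the expected aggregate, assuming an accurately estimated diagonal Hessian. Wang et al. [5] relate backdoors to adversarial examples and show that detecting them in a network is computationally hard. Cao et al. [6] use random client subsets to build certified ensembles. These results do not give the optimal success probability over all rules.

**Optimality results.** Sharp bounds are known for Euclidean robustness coefficients [7, 8] and for the Euclidean sensitivity of mean estimators [9]. Lugosi and Mendelson [10] obtain errors proportional to the standard deviation in each direction, plus a term that does not shrink with it. Chen and Cherapanamjeri [11] prove barriers for affine-equivariant estimators. We assume no equivariance.

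**Relaxed consensus.** The closest impossibility result that we know is due to Xiang and Vaidya [12]. With $m$ faulty clients and $d\ge3$, keeping every two-coordinate projection of the output in the convex hull of the projected honest inputs requires $n\ge(d+1)m+1$. That result concerns worst-case inputs and permits no failure. Our statistical problem has a different threshold and separates two coordinates from three.

### 2.2 Techniques

**Linearity testing.** Theorem 1 resembles quantitative versions of Arrow's theorem [14, 15]. Those assume that each issue is aggregated separately, whereas we reduce arbitrary rules to that case. The reduction uses the likelihood encoder [19] on a sparse superposition codebook [20]. Lemma A.4 adapts self-correction [16], its Gaussian small-ball form [17, 18], and Hyers's stability argument [26]. Sparse directions of reduced variance also appear in the lower bounds of [13].

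**Rounding and depth.** Algorithm 1 builds on randomized rounding from replicable learning [21]. Its lower bound chains the classical two-point contamination argument (see [22]). The rule in Theorem 3 is a variant of projection depth [23]. The one-word bound is standard and is included for comparison.

## 3 Methodology

In this section, we define the model and state the results. All proofs are in Appendix A. The letters $c,C$ denote positive absolute constants.

### 3.1 Federated learning paradigm

There are $n$ clients, of which at most $m$ are malicious. Throughout, $1\le m\le n/8$ and $\varepsilon=m/n$. The clean updates are the rows of a matrix $U\in\mathbb R^{n\times d}$. They are IID $N(\mu,\Sigma)$, with $\mu$ and $\Sigma$ unknown. Each column belongs to one word.

**Attacks and rules.** An attack fixes a set $B$ of at most $m$ clients and replaces their rows, producing $\tilde U$. The new rows may depend on $\mu$, $\Sigma$ and $U$, but not on the server's random coins. A rule $\mathcal A$ is a measurable, possibly randomized map from $\mathbb R^{n\times d}$ to $\mathbb R^d$.

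**Attack success rate.** A text of at most $L$ words is a count vector $t\in\mathbb Z_{\ge0}^d$ with $\sum_jt_j\le L$. An update $u$ changes its score by $\langle t,u\rangle$. Among honest clients, this change has variance $\sigma_t^2=t^{\mathsf T}\Sigma t$. For a margin $\Gamma\ge1$, define

$$\mathrm{ASR}_L(\mathcal A)=\sup_{\mu,\,\Sigma,\,t,\,\text{attack}}\ \Pr\big(|\langle t,\mathcal A(\tilde U)-\mu\rangle|>\Gamma\sigma_t\big).$$

For large $\Gamma$, the event says that the aggregate is far from all honest clients on the trigger $t$. One of the two signs, that is, one of the two target labels, accounts for at least half of this probability.

**Clean accuracy.** For $1\le k\le n$, a rule is *$k$-accurate* if

$$\mathbb E(\mathcal A(U)_j-\mu_j)^2\le\Sigma_{jj}/k$$

for all words $j$, all $\mu$ and all diagonal $\Sigma$. The rules that we construct satisfy this for every $\Sigma$.

### 3.2 Optimality of random subsampling

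**Preparation for Theorem 1.** A uniformly random set of $j$ clients meets a fixed set of $m$ clients with probability

$$\pi_j=1-\binom{n-m}{j}\Big/\binom nj .$$

*Random subsampling* draws a size $J\in\{1,\dots,n\}$ and averages $J$ uniformly chosen clients. Its best trade-off is

$$\Phi(k)=\min\{\mathbb E\pi_J:\ \mathbb E[1/J]\le1/k\},\qquad 0<k\le n.$$

For $k\ge1$, we have $\frac18\min\{1,\varepsilon k\}\le\Phi(k)\le\min\{1,2\varepsilon k\}$. For one malicious client and integer $k$, we have $\Phi(k)=k/n$.

**Theorem 1 (Optimality of Random Subsampling).** *Let $\Gamma\ge1$ and $1\le k\le n$.*

*(a) If $L\ge3$ and*

$$\min\{L,n\}\log d\ \ge\ Cn\log(\Gamma n),\tag{1}$$

*then every $k$-accurate rule has $\mathrm{ASR}_L\ge c\min\{1,\varepsilon k\}$.*

*(b) For each $\eta\in(0,1)$ there is a constant $C_\eta$ such that, if $L\ge C_\eta$ and (1) holds with $C_\eta$ in place of $C$, then every $k$-accurate rule has*

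$$\mathrm{ASR}_L\ge(1-\eta)\,\Phi\big((1-\eta)k\big).$$

*(c) For all $L$ and $d$, random subsampling with an optimal $J$ is $k$-accurate and has $\mathrm{ASR}_L\le\Phi(k)+2e^{-\Gamma^2/2}$.*

The lower bounds use a random instance with three further properties.

- Only the words of the trigger are correlated, and the diagonal of $\Sigma$ may be given to the server.
- Malicious clients at most add a small vector to their own clean updates. They need not see the other updates.
- Up to total variation $1/(\Gamma n)$, the received updates are independent of $B$. Thus no indicator identifies malicious clients appreciably better than chance.

### 3.3 Defending against shorter triggers

Let $q=\lfloor n/4\rfloor$. The trimmed mean $M(x)$ of $x\in\mathbb R^n$ averages the order statistics $x_{(q+1)},\dots,x_{(n-q)}$. Attackers can move it slightly, which is enough to corrupt a pair of words whose honest updates nearly cancel. Algorithm 1 rounds this movement away. Four random clients determine the grid, so that cancelling words receive matching grids.

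**Algorithm 1** Anchored rounding on server

1. Draw distinct clients $i_0,i_1,i_2,i_3$ and a number $\xi\in[0,1)$ uniformly. Set $K=5\sqrt k$ and $[z]=\operatorname{sign}(z)\lfloor|z|+\xi\rfloor$.
2. For each column $x$ of $\tilde U$, compute $s(x)=\big(\sum_{j=1}^3(x_{i_j}-x_{i_0})^2\big)^{1/2}$.
3. If $s(x)=0$, output $F(x)=x_{i_0}$. Otherwise set $z(x)=K(M(x)-x_{i_0})/s(x)$ and output $F(x)=x_{i_0}+s(x)[z(x)]/K$.

**Theorem 2 (One-Word and Two-Word Triggers).**

*(a) The coordinate-wise trimmed mean is $n/2$-accurate. For $\Gamma\ge5$ it has $\mathrm{ASR}_1\le e^{-n\Gamma^2/32}$.*

*(b) For $1\le k\le n/8$, Algorithm 1 is $k$-accurate and has $\mathrm{ASR}_2\le C(\varepsilon\sqrt k+1/\Gamma)$.*

*(c) If $\log d\ge Cn\log(\Gamma n)$, then every $k$-accurate rule has $\mathrm{ASR}_2\ge c\min\{1,\varepsilon\sqrt k\}$.*

### 3.4 Verification of the vocabulary threshold

**Theorem 3 (Small Vocabularies).** *If $n,\Gamma\ge C$ and $L\log(d+1)\le\frac n{26}\log\Gamma$, then some $(n-1)$-accurate rule has $\mathrm{ASR}_L\le\Gamma^{-n/26}$.*

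Suppose that $n\ge C$, $\Gamma\ge n$, $3\le L\le n$ and $k\le n-1$. Theorems 1 and 3 place a transition at $L\log d\asymp n\log\Gamma$. Below it, inspection gives almost perfect protection at almost no cost in accuracy. Above it, inspection gains at most a constant factor over subsampling.

## 4 Analysis

In this section, we apply the method to discarding rules and to servers with more information.

### 4.1 Discarding aggregations

**Corollary 4.** *Suppose that a rule averages exactly $j$ of the received updates, selected in any way. Let $\eta\in(0,1)$, $L\ge1$ and $\min\{L,n\}\log d\ge Cn\log(\Gamma n/\eta)$. Then $\mathrm{ASR}_L\ge\pi_j-\eta$, and the attackers can choose the sign of the error.*

For these rules, one word already suffices. Fed-FA keeps six of ten clients in the setting of [1], and its embedding Hessians are functions of the updates up to a common factor. In our model, with a large enough vocabulary, one attacker therefore succeeds against it with probability at least $0.6-\eta$. Keeping six clients at random gives $0.6+2e^{-\Gamma^2/2}$ or less. The lower rates measured in [1] concern particular attacks and do not conflict with this worst-case bound.

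### 4.2 Access to client data

**Corollary 5.** *Suppose that each honest client holds $T$ IID vectors from $N(\mu,\Sigma)$ and that the server receives all $nT$ vectors. Define $k$-accuracy by the bound $\Sigma_{jj}/(kT)$. Then Theorem 1(a) and (b) hold with $n$ replaced by $nT$ in (1).*

Here the attackers only perturb their own data. The bound thus covers every interactive protocol in which honest clients use only their own $T$ vectors, including protocols in which clients validate one another's updates.

## 5 Broader impact and limitations

**Broader impact.** The results suggest random subsampling at equal clean accuracy as a baseline for evaluating defenses. They also show that a worst-case guarantee beyond this baseline needs information about honest updates other than per-word variances.

**Limitations.** The lower bounds concern linear scores and a worst-case covariance in which the trigger words are nearly collinear. We do not claim that real corpora have such a covariance, and the constants in (1) are large. Success is measured relative to $\sigma_t$, so the absolute error can be small.

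Like the empirical ASR, our definition also counts errors that a rule makes on the trigger without any attack. Theorem 1 thus says that a rule either damages texts on which honest clients agree or lets the attackers in. The rule in Theorem 3 enumerates all texts and is inefficient for large $L$. We report no experiments.

## 6 Conclusion

For IID Gaussian updates, large margins and large vocabularies, optimal backdoor defense changes twice as the trigger grows from one word to three. From three words on, no aggregation rule improves on random subsampling by more than a constant factor, and for long triggers the trade-off of subsampling is asymptotically exact.

## A Theoretical details

### A.1 Preliminaries

The lower bounds use parameters $R\ge1$, $0<\gamma\le1/10$ and an integer $1\le\ell\le n$. Put

$$\tau=\gamma^2,\qquad\rho=\sqrt{1-\tau^2},\qquad\Lambda=I_n+R^2\mathbf 1\mathbf 1^{\mathsf T},\qquad\nu=N(0,\Lambda).$$

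We write $|x|$ for the Euclidean norm and $\|x\|=(x^{\mathsf T}\Lambda^{-1}x)^{1/2}\le|x|$.

A vector $x\sim\nu$ can be written as $\theta\mathbf 1+g$, with independent $\theta\sim N(0,R^2)$ and $g\sim N(0,I_n)$. We call $\theta$ its *mean part*. The function $b(x)=\mathbb E[\theta\mid x]$ is linear, and $V_*=\operatorname{Var}(\theta\mid x)=1/(n+R^{-2})$.

For a real random variable $Z$, let $\operatorname{con}(Z)=\sup_{o\in\mathbb R}\Pr(|Z-o|\le\gamma)$. We use two published inequalities.

- **Hypercontractivity [24].** If $X,X'\sim\nu$ are jointly Gaussian with cross-covariance $\beta\Lambda$, where $0\le\beta\le1$, and $\lambda\ge0$, then $\mathbb E\lambda(X)\lambda(X')\le(\mathbb E\lambda(X)^{1+\beta})^{2/(1+\beta)}$.
- **Kolmogorov–Rogozin [25].** For independent $Z_i$, $\operatorname{con}(\sum_iZ_i)\le C\big(\sum_i(1-\operatorname{con}(Z_i))\big)^{-1/2}$.

### A.2 Reduction to coordinate-wise rules

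A *codebook* $\mathcal C$ has $\ell$ blocks of $D=\lceil\ell\tau^{-36n/\ell}\rceil$ words. Its columns $v_j$ are IID $N(0,\Lambda/\ell)$. A *phrase* $W$ takes one word from each block, and $v_W=\sum_{j\in W}v_j$.

For $x\in\mathbb R^n$, let $\lambda_x$ be the density of $N(\rho x,\tau^2\Lambda)$ with respect to $\nu$. We define two laws for $(\mathcal C,W)$.

- **Planted law $P_x$.** Draw $W$ uniformly and set $v_W=\rho x+\tau z$, with $z\sim\nu$. Draw the codebook conditionally on this sum.
- **Selected law $Q_x$.** Draw the codebook first. Then draw $W$ with probability proportional to $\lambda_x(v_W)$.

Call $x$ *moderate* if $\|x\|^2\le32n\log(1/\tau)$.

**Lemma A.1.** *If $x$ is moderate, then $\mathrm{TV}(P_x,Q_x)\le\tau$.*

*Proof.* Expanding the Gaussian densities gives

$$\lambda_x(y)=\tau^{-n}\exp\Big(\frac{\|x\|^2}2-\frac{\|x-\rho y\|^2}{2\tau^2}\Big)\le\tau^{-17n}=:H.$$

Let $\bar\lambda$ be the average of $\lambda_x(v_W)$ over all phrases. Relative to a codebook with an independent uniform phrase, $P_x$ has density $\lambda_x(v_W)$ and $Q_x$ has density $\lambda_x(v_W)/\bar\lambda$. Their distance is therefore $\frac12\mathbb E|\bar\lambda-1|$.

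If two phrases share $\beta\ell$ words, hypercontractivity and $\mathbb E_\nu\lambda_x=1$ give $\mathbb E\lambda_x(v_W)\lambda_x(v_{W'})\le H^{2\beta}$. Two independent uniform phrases share a $\mathrm{Bin}(\ell,1/D)$ number of words. Hence

$$\mathbb E\bar\lambda^2\le(1+H^{2/\ell}/D)^\ell\le e^{\tau^2}.$$

Since $\mathbb E\bar\lambda=1$, the distance is at most $\frac12(e^{\tau^2}-1)^{1/2}\le\tau$. ∎

Build a *null matrix* from several independent codebooks, with codebook $e$ multiplied by a fixed scale $s_e\in(0,1]$. Fill any remaining columns with independent draws from $\nu$. Given the mean parts of all columns, this is a clean matrix with diagonal covariance.

Run $\mathcal A$ on the null matrix. For each codebook $e$, use one independent uniform variable and inverse-transform sampling to define, for all $x$, a phrase $W_e(x)$ with law $Q_x(\cdot\mid\mathcal C_e)$. Set

$$F_e(x)=s_e^{-1}\sum_{j\in W_e(x)}\mathcal A_j .$$

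Let $\omega$ collect the null matrix, the coins of $\mathcal A$ and these uniform variables. For fixed $\omega$, each $F_e$ is a measurable function on $\mathbb R^n$.

A *probe* is a random family $(x_e)_{e\in E}$ of vectors in $\mathbb R^n$, indexed by a fixed set of codebooks and independent of $\omega$, with two properties.

- **(P1)** There is a fixed set $B$ of at most $m$ clients such that, given some auxiliary variable, the rows $(x_{e,i})_{e\in E}$ with $i\notin B$ are IID Gaussian and satisfy $\sum_es_ex_{e,i}=0$.
- **(P2)** $\mathbb E\exp(\|x_e\|^2/16)\le\tau^{-n}$ for each $e$.

By (P2) and Markov's inequality, each $x_e$ is moderate except with probability $\tau$.

**Lemma A.2.** *If $|E|\ell\le L$ and $2\Gamma\gamma\sqrt{|E|}\le1$, then every probe satisfies*

$$\Pr\Big(\Big|\sum_{e\in E}s_eF_e(x_e)\Big|>\gamma\Big)\le\mathrm{ASR}_L(\mathcal A)+6|E|R^2\tau .$$

*Proof.* The sum equals $\langle t,\mathcal A\rangle$, where $t$ is the text formed by the selected phrases. Replace $Q_{x_e}$ by $P_{x_e}$ for each $e\in E$. By Lemma A.1, this changes probabilities by at most $2|E|\tau$.

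Before scaling, the columns of the planted phrase in codebook $e$ can be written as

$$(\rho x_e+\tau z_e)/\ell+v_j'-\bar v',\qquad j\in W_e,$$

where the $v'_j$ are fresh IID $N(0,\Lambda/\ell)$ vectors and $\bar v'$ is their average. Condition on the auxiliary variable, the phrases, and the mean parts of all $z_e$, all $v_j'$ and all other columns. The rows outside $B$ are then IID $N(\mu,\Sigma)$ for some $\mu$ and $\Sigma$. An attack can draw the rows in $B$ from their conditional law.

Honest client $i$ gives $t$ the score $\tau\sum_es_ez_{e,i}$. Thus $\Gamma\sigma_t\le\Gamma\tau\sqrt{|E|}\le\gamma/2$. Also $\langle t,\mu\rangle=\tau\sum_es_e\theta_e$, where $\theta_e$ is the mean part of $z_e$. By Chebyshev's inequality, $|\langle t,\mu\rangle|\le\gamma/2$ except with probability $4|E|R^2\tau$. When this bound holds, $|\langle t,\mathcal A\rangle|>\gamma$ implies that the attack succeeds. ∎

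**Lemma A.3.** *If $\mathcal A$ is $k$-accurate, then there are offsets $o_e(\omega)$ such that*

$$V_e(\omega):=V_*+\mathbb E_{x\sim\nu}\min\{(F_e(x)-b(x)-o_e)^2,\,1/\gamma\}$$

*satisfies $\mathbb EV_e\le1/k+5R\gamma$.*

*Proof.* For a word $j$ in codebook $e$, put $y_j=\mathcal A_j/s_e-b(v_j)$. Given the null matrix, the mean part of $v_j$ has mean $b(v_j)$ and variance $V_*/\ell$. Accuracy therefore gives $\mathbb Ey_j^2\le(1/k-V_*)/\ell$.

Let $o_e$ be the mean of $\sum_{j\in W}y_j$ over a uniform phrase $W$. Its words are chosen independently, so

$$\mathbb E\Big(\sum_{j\in W}y_j-o_e\Big)^2\le1/k-V_*.$$

If $x\sim\nu$ and $(\mathcal C,W)\sim P_x$, then $(\mathcal C,W)$ is a codebook with an independent uniform phrase. Moreover, $\mathbb E|b(v_W-x)|\le\sqrt2\tau R$. The function $\min\{y^2,1/\gamma\}$ is $2/\sqrt\gamma$-Lipschitz. Hence replacing $b(v_W)$ by $b(x)$ raises the truncated second moment by at most $3R\gamma$. Passing from $P_x$ to $Q_x$ raises it by at most $2\tau/\gamma=2\gamma$. ∎

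### A.3 The linearity test

Let $x,y\sim\nu$ be jointly Gaussian with cross-covariance $-\Lambda/2$. Then $z=-x-y$ also has law $\nu$. For fixed measurable functions, put

$$Y=F_1(x)+F_2(y)+F_3(z).$$

**Lemma A.4.** *If $\operatorname{con}(Y)>1-\delta$ and $\delta\le1/20$, then there is $w\in\mathbb R^n$ such that every $h$ with $\|h\|\le\delta$ satisfies*

$$\Pr\big(|F_1(x+h)-F_1(x)-\langle w,h\rangle|>64n\gamma\big)\le6\delta .$$

*Proof.* Write $\Delta_h(x)=F_1(x+h)-F_1(x)$. By Pinsker's inequality, $(x+h,y-h,z)$ is within total variation $\|h\|/\sqrt3\le\delta$ of $(x,y,z)$. Subtracting the two test values shows that

$$|\Delta_h(x)+F_2(y-h)-F_2(y)|\le2\gamma$$

except with probability $3\delta$.

Take IID $x,x',x''\sim\nu$ and set $y=-(x+x')/2+x''/\sqrt2$. Both $(x,y)$ and $(x',y)$ have the law above. Hence $|\Delta_h(x)-\Delta_h(x')|\le4\gamma$ except with probability $6\delta$. Fixing a suitable $x'$ gives a number $g(h)$, with $g(0)=0$, such that

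$$\Pr(|\Delta_h(x)-g(h)|>4\gamma)\le6\delta.\tag2$$

Suppose that $h$, $h'$ and $h+h'$ lie in the ball of radius $\delta$. Apply (2) to the three terms of $\Delta_{h+h'}(x)=\Delta_h(x+h')+\Delta_{h'}(x)$. The shift by $h'$ costs at most $\delta$ in total variation, and $19\delta<1$. Therefore

$$|g(h+h')-g(h)-g(h')|\le12\gamma.\tag3$$

Translation is continuous in measure, so $\Delta_h\to0$ in probability as $h\to0$. By (2), $g$ is bounded near zero. By (3), it is bounded on the ball.

Choose a $\|\cdot\|$-orthonormal basis $(e_i)$ and define $w$ by $\langle w,e_i\rangle=g(\delta e_i)/\delta$. Fix $i$, put $\varphi(a)=g(a\delta e_i)-a\,g(\delta e_i)$, and let $H=\sup_{[0,1]}|\varphi|$. For $0\le a\le1/2$, comparison with $\varphi(2a)$ gives $|\varphi(a)|\le H/2+6\gamma$. For $1/2\le a\le1$, comparison with $\varphi(1-a)$ and $\varphi(1)=0$ gives $|\varphi(a)|\le H/2+18\gamma$. Hence $H\le36\gamma$, and (3) gives $|\varphi|\le48\gamma$ on $[-1,1]$.

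Adding the coordinates of $h$ one at a time now gives $|g(h)-\langle w,h\rangle|\le60n\gamma$. Combine this with (2). ∎

A second test connects the local slope $w$ to accuracy. Fix

$$\delta\le10^{-3},\qquad R=\delta^{-1/2},\qquad s=\delta^{3/2}/\sqrt n,\qquad\gamma\le(\delta/n)^6.$$

A *group* consists of four codebooks, numbered $0,1,2,3$, with scales $s,1,1,1$. Besides $Y$, define

$$Y'=sF_0(u)+F_1(x-su)+F_2(-x),\qquad Y^B=F_1(x+a)+F_2(y)+F_3(z).$$

In $Y'$, the vectors $u,x\sim\nu$ are jointly Gaussian with cross-covariance $s\Lambda/2$, so that $x-su\sim\nu$. In $Y^B$, the independent vector $a$ vanishes outside $B$, and its entries in $B$ are IID uniform on $[-\alpha,\alpha]$, with $\alpha=\delta/\sqrt n$.

For fixed $\omega$, say that the group *passes* if $\operatorname{con}(Y)>1-\delta$ and $\operatorname{con}(Y')>1-\delta$.

**Lemma A.5.** *For a passing group, there is a set $S$ of clients such that*

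*(i) $\operatorname{con}(Y^B)\le7\delta$ whenever $B$ meets $S$;*

*(ii) $V_0\ge(1-9\sqrt\delta)/(|S|+\delta)$.*

*Proof.* Take $w$ from Lemma A.4. Put $\zeta=\delta^2/n^2$ and $S=\{i:|w_i|>\zeta\}$.

(i) Since $\|a\|\le\delta$, we have $|Y^B-Y-\langle w,a\rangle|\le64n\gamma$ except with probability $6\delta$. The variable $\langle w,a\rangle$ is independent of $Y$ and has density at most $1/(2\alpha\zeta)$. Thus

$$\operatorname{con}(Y^B)\le6\delta+65n\gamma/(\alpha\zeta)\le7\delta.$$

(ii) By Pinsker's inequality, making $u$ and $x$ independent in $Y'$ costs at most $s\sqrt n\le\delta$ in total variation. Also $\|su\|\le\delta$ except with probability $\delta$. Apply Lemma A.4 with $h=-su$. For some constant $o$,

$$|s(F_0(u)-\langle w,u\rangle)+F_1(x)+F_2(-x)-o|\le65n\gamma$$

except with probability $9\delta$. Fixing a suitable $x$ gives a constant $o'$ with

$$\Pr(|F_0(u)-\langle w,u\rangle-o'|>\kappa)\le9\delta,\qquad\kappa=65n\gamma/s.\tag4$$

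Let $\sigma^2=\operatorname{Var}(\langle w,u\rangle-b(u))$ and $\sigma'=\min\{\sigma,R\}$. Let $X\sim N(0,1)$, and choose $z_\delta$ with $\Pr(|X|>z_\delta)=9\delta$. The absolute value of any Gaussian of variance $\sigma^2$ stochastically dominates $\sigma'|X|$. By (4), the variable $|F_0(u)-b(u)-o_0|$ therefore dominates

$$(\sigma'|X|-\kappa)_+\,\mathbb I(|X|\le z_\delta).$$

The square of this variable is at most $R^2z_\delta^2\le1/\gamma$. Also $\mathbb E[X^2;\,|X|>z_\delta]\le\sqrt{27\delta}$. Hence

$$V_0\ge(1-6\sqrt\delta)\min\{V_*+\sigma^2,R^2\}-2R\kappa.\tag5$$

If $\theta$ is the mean part of $u$, then $V_*+\sigma^2=\mathbb E(\langle w,u\rangle-\theta)^2$. Any estimator of $\theta$ that uses only the entries in $S$ has mean squared error at least $1/(|S|+\delta)$. The other entries contribute at most $2Rn\zeta\le\delta/\sqrt{n+1}$ to $\langle w,u\rangle$ in $L^2$ norm. Thus

$$V_*+\sigma^2\ge(1-\delta)^2/(|S|+\delta).$$

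Substitute this into (5), using $R^2\ge1/(|S|+\delta)$ and $2R\kappa\le\delta/(n+1)$. ∎

### A.4 Proofs of Theorem 1

**Part (c) and the bounds on $\Phi$.** Subsampling is unbiased, with variance $\Sigma_{jj}\mathbb E[1/J]$ on word $j$. If the sample avoids $B$, the error on $t$ is $N(0,\sigma_t^2/J)$. This proves (c).

Taking $J=\lceil k\rceil$ gives $\Phi(k)\le2\varepsilon k$ for $k\ge1$. Conversely, $\pi_j\ge1-e^{-\varepsilon j}\ge\frac12\min\{1,\varepsilon j\}$, and every feasible $J$ has $\Pr(J\ge k/2)\ge1/2$. Hence $\Phi(k)\ge\frac18\min\{1,\varepsilon k\}$ for all $0<k\le n$. For $m=1$, we have $\pi_j=j/n$, and Jensen's inequality gives the stated value. Note also that $\Phi$ is nondecreasing and $\Phi\ge\pi_1\ge1/n$.

**The instance for (a) and (b).** Use $r$ groups. For (a), take $\delta=10^{-3}$ and $r=1$. For (b), take $\delta=\min\{10^{-3},(\eta/13)^2\}$ and $r=\lceil C\delta^{-4}\rceil$, with $C$ large. Assume $L\ge3r$, and set

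$$\gamma=\Big(\frac\delta{\Gamma nr}\Big)^6,\qquad\ell=\min\{n,\lfloor L/(3r)\rfloor\}\ge\frac{\min\{L,n\}}{6r}.$$

Then $\log(4r\ell D)\le C_\delta\,n\log(\Gamma n)/\min\{L,n\}$, where $C_\delta$ depends only on $\delta$. Thus (1) provides enough words.

Draw $B$ uniformly among sets of size $m$. In each group $i$, independently let $Z_i$ be one of $Y,Y',Y^B$, each with probability $1/3$ and with fresh test vectors.

Given $B$ and these choices, the test vectors form a probe with $|E|=3r$. Indeed, apart from $a$, they are jointly Gaussian with cross-covariances proportional to $\Lambda$. Conditioning on their mean parts gives (P1). Property (P2) holds because each vector is within distance $\delta$ of a vector with law $\nu$. For $p(\omega)=\Pr(|\sum_iZ_i|>\gamma\mid\omega)$, Lemma A.2 gives

$$\mathbb Ep\le\mathrm{ASR}_L(\mathcal A)+\delta^2/n.\tag6$$

**Accuracy.** Let $\bar V(\omega)$ be the average of $V_0$ over the groups. Let $J(\omega)$ be the least $j\in\{0,\dots,n\}$ with

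$$\bar V\ge(1-12\sqrt\delta)/(j+\delta).$$

It exists because $\bar V\ge V_*=1/(n+\delta)$. By Lemma A.3,

$$\mathbb E\frac1{J+\delta}\le\frac{1+\delta}{(1-12\sqrt\delta)k}\le2.$$

Hence $\Pr(J=0)\le2\delta$. The variable $J'=\max\{J,1\}$ satisfies $1/J'\le(1+\delta)/(J+\delta)$. Therefore $\mathbb E[1/J']\le1/k'$, where $k'=(1-13\sqrt\delta)k$, and

$$\mathbb E\pi_J\ge\mathbb E\pi_{J'}-2\delta\pi_1\ge(1-2\delta)\Phi(k').\tag7$$

**Part (a).** Fix $\omega$. If the group does not pass, then $p\ge\delta/3$. If it passes, Lemma A.5 gives $|S|\ge J$ and $p\ge(1-7\delta)\pi_J/3$. In both cases $p\ge\delta\pi_J/3$. By (6) and (7),

$$\mathrm{ASR}_L\ge\big(\delta(1-2\delta)/3-\delta^2\big)\Phi(k')\ge c\min\{1,\varepsilon k\}.$$

**Part (b).** Fix $\omega$. Given $B$, the $Z_i$ are independent, and a group that does not pass has $\operatorname{con}(Z_i)\le1-\delta/3$. If there are at least $\delta r$ such groups, the Kolmogorov–Rogozin inequality gives $p\ge1-\delta$.

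Otherwise, at least $\delta r$ passing groups have $|S|\ge J$. This is clear for $J=0$. If it failed for $J\ge1$, then at least $(1-2\delta)r$ passing groups would have $|S|\le J-1$. Lemma A.5(ii) would give

$$\bar V\ge\frac{(1-2\delta)(1-9\sqrt\delta)}{J-1+\delta},$$

contrary to the minimality of $J$.

With probability at least $1-(2/3)^{\delta r}\ge1-\delta$, one of these groups uses $Y^B$. Take the first such group. The choices are independent of $B$, so $B$ meets its set $S$ with probability at least $\pi_J$. For such $B$, Lemma A.5(i) and independence give $\operatorname{con}(\sum_iZ_i)\le7\delta$.

Thus $p\ge(1-8\delta)\pi_J$ in all cases. By (6) and (7), $\mathrm{ASR}_L\ge(1-11\delta)\Phi(k')$, which proves (b). ∎

**The three further properties.** Every unperturbed test vector has law $\nu$. Hence every word of codebook $e$, planted or not, has honest variance $s_e^2/\ell$. Words outside the trigger are independent of all others. A test $Y^B$ is realized by adding $\rho a/\ell$ to each column of one planted phrase, and the other tests need no perturbation. Finally, the received matrix and $B$ are within total variation $6r\tau\le1/(\Gamma n)$ of the null matrix and an independent $B$.

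### A.5 Proofs of Theorem 2

**Part (a).** The trimmed mean $M$ is odd and translation equivariant. It is $\sqrt{2/n}$-Lipschitz in the Euclidean norm and $2/n$-Lipschitz in the $\ell_1$ norm $|\cdot|_1$. On a clean column of variance $\sigma^2$, it is unbiased, and the Gaussian Poincaré inequality bounds its variance by $2\sigma^2/n$.

Under attack, an error larger than $\Gamma\sigma$ requires at least $q+1-m>n/8$ honest entries to deviate by more than $\Gamma\sigma$. For $\Gamma\ge5$, this has probability at most

$$2^n(2e^{-\Gamma^2/2})^{n/8}\le e^{-n\Gamma^2/32}.$$

**Part (b).** The map $F$ of Algorithm 1 is odd and translation equivariant, so we may center every column. The rounding is monotone and unbiased. Therefore

$$\Pr_\xi([z]\ne[z'])\le\mathbb E_\xi|[z]-[z']|=|z-z'|.$$

On a clean column $x$ of variance $\sigma^2>0$, we have $\mathbb Es(x)^2=6\sigma^2$. The three anchor differences have covariance at least $\sigma^2I_3$, so $\mathbb Es(x)^{-2}\le\sigma^{-2}$. On a column of variance zero, the output is exact whenever the anchors are honest.

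*Accuracy.* Since $|F(x)-M(x)|\le s(x)/K$, the root mean squared error is at most $\sigma(\sqrt{2/n}+\sqrt6/K)\le\sigma/\sqrt k$.

*Effect of the attack.* Changing $m$ entries shifts ranks by at most $m$. Using $q+1-m>n/8$, we get

$$|M(\tilde x)-M(x)|\le2\varepsilon\,(x_{(n-q+m)}-x_{(q+1-m)})\le32\varepsilon|x|_1/n.$$

All anchors are honest except with probability $4\varepsilon$. By Cauchy–Schwarz,

$$\Pr(F(\tilde x)\ne F(x))\le4\varepsilon+32K\varepsilon\,\mathbb E\frac{|x|_1}{n\,s(x)}\le4\varepsilon+32K\varepsilon.\tag8$$

*Clean error on the trigger.* Let $x$ be the column of the first word. Let $y$ be minus the column of the second word, or zero if there is none. The clean error is $F(x)-F(y)$, and the entries of $x-y$ are IID $N(0,\sigma_t^2)$. If either column vanishes, accuracy bounds the expected absolute error by $\sigma_t$. Otherwise, use the identities

$$F(x)-F(y)=(x-y)_{i_0}+\frac{s(x)-s(y)}K[z(x)]+\frac{s(y)}K\big([z(x)]-[z(y)]\big),$$

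$$\frac{s(y)}K\big(z(x)-z(y)\big)=\frac{s(y)-s(x)}Kz(x)+M(x)-M(y)-(x-y)_{i_0}.$$

Averaging over $\xi$ and using $|s(x)-s(y)|\le s(x-y)$ gives

$$\mathbb E|F(x)-F(y)|\le2\mathbb E|(x-y)_{i_0}|+\mathbb E|M(x)-M(y)|+2\mathbb E\frac{s(x-y)\,|M(x)-x_{i_0}|}{s(x)}\le C\sigma_t.$$

The last step uses the $\ell_1$ Lipschitz bound and Hölder's inequality with exponents $4,4,2$. Markov's inequality and (8), applied to both words, prove (b).

**Part (c).** Use two codebooks of scale one, with $\ell=1$ and $R=1000$. Choose a small constant $c_0$, then a much smaller constant $c_1$, and set $\gamma=c_1/(\Gamma n)^3$. The assumption on $d$ provides enough words.

Write $F=F_1$ and $G(y)=-F_2(-y)$. Whenever $(x,-y)$ is a probe, Lemma A.2 gives

$$\Pr(|F(x)-G(y)|>\gamma)\le p:=\mathrm{ASR}_2(\mathcal A)+12R^2\tau.\tag9$$

Put $\Delta=c_0\varepsilon$, $N=\lceil50/(\Delta\sqrt k)\rceil$ and $h=N\Delta\in[50/\sqrt k,\,51]$. Draw $\theta\sim N(0,R^2)$. We move the mean from $\theta$ to $\theta+h$ in $N$ steps.

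*One step.* Let $\phi$ and $\phi'$ be the unit-variance normal densities at two adjacent means $a$ and $a\pm\Delta$. Their total variation distance $\beta$ lies in $[\Delta/3,\Delta/2]$. Put $\chi=(\phi'-\phi)_+/\beta$. Then $\chi(v)/\phi(v)\le3e^{|v-a|}$.

Draw $x\sim\phi^{\otimes n}$. Obtain $y$ by replacing each entry independently, with probability $\beta/(1+\beta)$, by a draw from $\chi$. The entries of $y$ have density $\max\{\phi,\phi'\}/(1+\beta)$, which is symmetric in $\phi$ and $\phi'$. We claim that

$$\Pr\big(|F(x)-G(y)|>(n+1)\gamma\big)\le2p+Cc_0^2/n.\tag{10}$$

Condition on the number $j$ of replacements. If $j\le m$, condition also on their positions. Then $(x,-y)$ and $(y,-x)$ are probes, with auxiliary variable $\theta$. For (P2), use $\|y\|\le|\theta|/R+1+|y-a\mathbf 1|$, the same bound for $x$, and the bound on $\chi/\phi$. Thus (9) applies.

If $j>m$, make the replacements in uniformly random order, in an odd number of batches of size at most $m$. Allowing one empty batch, at most $j+1$ batches are needed. Apply $F$ and $G$ alternately to the successive vectors.

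Fix one batch and condition on its positions. The two vectors compared agree outside it. There, some number $j'\le j$ of uniformly placed entries have law $\chi$, and the others have law $\phi$. For $j'=0$, (9) applies. In general, the density relative to that case is the normalized elementary symmetric polynomial of degree $j'$ in the ratios $\chi/\phi$ outside the batch. By Maclaurin's inequality, it is at most the $j'$-th power of their average.

Given the positions, these ratios are independent and have bounded second moments. By Chebyshev's inequality, their average exceeds an absolute constant $C_1\ge1$ with probability at most $1/n$. Each comparison therefore differs by more than $\gamma$ with probability at most $C_1^jp+1/n$.

The probability of exactly $j>m$ replacements is at most $(en\beta/j)^j\le(2c_0)^j$. These cases contribute at most

$$\sum_{j\ge2}(j+1)(2c_0C_1)^j\,(p+1/n)\le Cc_0^2(p+1/n).$$

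This proves (10).

*The chain.* For each step, glue the couplings from its two ends along their common vector $y$. Then glue the $N$ steps. This gives vectors $x^0$ and $x^N$ with conditional laws $N(\theta\mathbf 1,I)$ and $N((\theta+h)\mathbf 1,I)$. Since $N\le51n/c_0$, (10) shows that

$$|F(x^0)-F(x^N)|\le2N(n+1)\gamma\le1/\sqrt k$$

except with probability $4Np+0.1$.

By Lemma A.3, $V_*\le1/k$ and Markov's inequality, $|F(x^0)-\theta-o_1|\le20/\sqrt k$ except with probability $0.03$. The laws of $\theta$ and $\theta+h$ are within total variation $0.03$. Hence $|F(x^N)-\theta-h-o_1|\le20/\sqrt k$ except with probability $0.06$.

The three bounds cannot hold together, because $h\ge50/\sqrt k$. Thus $p\ge1/(5N)\ge c\min\{1,\varepsilon\sqrt k\}$. For small $c_1$, the term $12R^2\tau$ in (9) is at most $1/(10N)$. This proves (c). ∎

### A.6 Proofs of Theorem 3

Put $G=(\Gamma/5)^{1/3}$. For each text $t$, let $I_t$ be the interval between the order statistics of ranks $q+1$ and $n-q$ of the scores $\tilde Ut$. Extend it by $2G^2|I_t|$ on each side to obtain $I_t^+$. Let

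$$\mathcal P=\{u:\ \langle t,u\rangle\in I_t^+\text{ for every text }t\}.$$

The rule outputs the mean of all received updates if that mean lies in $\mathcal P$. Otherwise it outputs the point of $\mathcal P$ of least norm. If $\mathcal P$ is empty, it outputs the coordinate-wise trimmed mean.

**Security.** Call $t$ *good* if $I_t\subseteq\langle t,\mu\rangle+[-G\sigma_t,G\sigma_t]$ and $|I_t|\ge\sigma_t/G$. Texts with $\sigma_t=0$ are almost surely good. For the others, the first condition fails with probability at most $2^n(2e^{-G^2/2})^{n/8}$, as in Theorem 2(a).

The interval $I_t$ contains at least $3n/8$ honest scores. Given one honest score, another lies within $\sigma_t/G$ of it with probability at most $1/G$. So the second condition fails with probability at most $2^nG^{-(3n/8-1)}\le2^nG^{-n/4}$.

In the clean case, we also require the mean score to lie within $G\sigma_t$ of $\langle t,\mu\rangle$. This fails with probability at most $2e^{-nG^2/2}$.

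For $\Gamma\ge C$, the three probabilities sum to at most $\Gamma^{-n/13}$. There are at most $(d+1)^L\le\Gamma^{n/26}$ texts. Except with probability $\Gamma^{-n/26}$, all texts are good, and then

$$[-G\sigma_t,G\sigma_t]\subseteq I_t^+-\langle t,\mu\rangle\subseteq[-\Gamma\sigma_t,\Gamma\sigma_t].$$

On this event $\mu\in\mathcal P$, the output lies in $\mathcal P$, and no trigger succeeds.

**Accuracy.** On the same event, the clean output is the mean. On every clean input, $|\mathcal A_j-\mu_j|\le\Gamma\max_i|U_{ij}-\mu_j|$. By Cauchy–Schwarz, for $n,\Gamma\ge C$,

$$\mathbb E(\mathcal A_j-\mu_j)^2\le\Sigma_{jj}\big(1/n+\sqrt{3n}\,\Gamma^{2-n/52}\big)\le\Sigma_{jj}/(n-1).\qquad∎$$

### A.7 Proofs of the corollaries

**Corollary 4.** Use one codebook of scale one, with $\ell=\min\{L,n\}$, $R=1$ and $\gamma=\eta/(10\Gamma n)$. Draw $B$ uniformly among sets of size $m$, and plant its indicator vector $x=\mathbf 1_B$, which is moderate. As in Lemma A.2, this is a mixture of admissible attacks. The scores of the planted text are $\rho\mathbf 1_B+\tau(\theta\mathbf 1+g)$, so $\sigma_t=\tau$ and $\langle t,\mu\rangle=\tau\theta$.

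Under $Q_x$, the set of kept clients is independent of $B$. By Lemma A.1, under $P_x$ it meets $B$ with probability at least $\pi_j-\tau$. Also $\max_i|g_i|\le1/\gamma$ except with probability $n\tau$. When both events hold,

$$\langle t,\mathcal A-\mu\rangle\ge\rho/n-\gamma>\Gamma\sigma_t.$$

Finally, $(n+1)\tau\le\eta$. Planting $-\mathbf 1_B$ reverses the sign. ∎

**Corollary 5.** Apply Sections A.1–A.3 to columns of length $nT$, with the attackers controlling all rows of their clients. Use $nT$ in place of $n$ in the choices of $\gamma$ and $\ell$.

Lemma A.5 now gives a set of rows. Replace it by the set $S$ of clients that own these rows. Part (i) is unchanged. Since there are at most $T|S|$ such rows, part (ii) gives $TV_0\ge(1-9\sqrt\delta)/(|S|+\delta)$. Moreover, $TV_*\ge1/(n+\delta)$, and Lemma A.3 gives $\mathbb E[TV_0]\le(1+\delta)/k$. Section A.4 therefore applies with $TV_0$ in place of $V_0$. ∎
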